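# UNBOUNDED OPTIMAL STATES IN STATE-CONSTRAINED CONTROL PROBLEMS FOR A SINGLE EQUATION WITH SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the quadratic distributed control of a single linear equation with constant coefficients, with a positive control cost, a smooth target and a nonnegative final state. We show that in high dimension the constraint alone can make the optimal final state unbounded. For suitable parabolic equations this happens at every order $2m\ge4$ in every even dimension $n\ge 4m+6$, and at order four in dimension 13. The proof rests on explicit unbounded solutions of the scalar obstacle problem with zero obstacle and zero right-hand side. For the wave equation with Neumann conditions we find the critical dimension for continuity. On a smooth bounded domain the optimal final state is Hölder continuous if $n\le6$. In the unit ball, with final time less than $1/2$, it can be discontinuous if $n=7$ and unbounded if $n=8$.

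## 1. INTRODUCTION.

Let $y_u$ be the solution of a linear evolution equation in $Q=\Omega\times(0,T)$, $\Omega\subset\mathbb R^n$, with right-hand side $u$ and zero initial data. Given $N>0$ and a target $y_d$, consider the problem

$$
\begin{cases}
\min\ \dfrac N2\displaystyle\int_Q u^2\,dx\,dt+\dfrac12\int_\Omega (y_u(T)-y_d)^2\,dx,\\[2mm]
u\in L^2(Q),\qquad y_u(T)\ge0\ \text{ a.e. in }\Omega .
\end{cases}\tag{1.1}
$$

To apply the multiplier rule directly, one needs a space that contains the optimal final state and whose positive cone has an interior point. If this interior point is a bounded function, then so is every element of the space. The usual approach therefore requires that

$$\text{the optimal final state is bounded,}\tag{1.2}$$

and in general one asks for continuity.

Bonnans and Casas [2] introduced a method that avoids this requirement, since only the perturbations of the optimum have to be regular. Another treatment of irregular states is due to Schiela [19]. In the example given in [2], however, the optimum is irregular because the data are. Later results suggest that with regular data optimality itself supplies the missing regularity: see Casas, Mateos and Vexler [5] for elliptic equations, and Christof and Vexler [6] for parabolic equations in any dimension. These results concern second order equations with a maximum principle.

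We ask whether (1.2) can fail for a single equation with constant coefficients, a smooth target and no control constraint. We prove that it can.

The final state solves a variational inequality, and for parabolic equations the question becomes one about the obstacle problem

$$w\ge0,\qquad Pw\ge0,\qquad w\,Pw=0,\tag{1.3}$$

where $P$ is a scalar elliptic operator of order $2m$. The differentiability of solutions of higher order inequalities was studied by Frehse [8]. For $P=\Delta^2$, solutions have locally bounded second derivatives in every dimension (Frehse [9]; see also Caffarelli and Friedman [4]). Second order systems are treated in [10], [11], [13]. We show that for other operators with constant coefficients even boundedness fails. For instance, in $\mathbb R^{13}=\mathbb R^9\times\mathbb R^4$, with variables $(x',x'')$ and Laplacians $\Delta'$, $\Delta''$,

$$
w=\frac{(|x'|^2-|x''|^2)_+^3}{|x'|^7},\qquad P=8\Delta'^2-12\Delta'\Delta''+5\Delta''^2 \tag{1.4}
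$$

give a solution of (1.3) in $H^2_{\rm loc}$ that is homogeneous of degree $-1$. Our results are the following.

* For every $m\ge2$ and $n\ge4m+6$, problem (1.3) has an unbounded solution of locally finite energy for some elliptic $P$ of order $2m$ with real constant coefficients (Theorem 4.1).
* For such $m$ and even $n$, and for $m=2$, $n=13$, property (1.2) fails for a suitable parabolic equation of order $2m$ and a smooth target (Theorem 5.1). Thus two is the only order at which (1.2) holds for all these parabolic equations.
* For the Neumann wave equation on a smooth bounded domain with a smooth target, the optimal final state is continuous if $n\le6$ (Theorem 6.1). In the unit ball with $T<1/2$, it can be discontinuous if $n=7$ and unbounded if $n=8$ (Theorem 7.1).

To our knowledge, no unbounded solution of a scalar obstacle problem with constant coefficients and smooth data was known. The use of homogeneous functions as counterexamples goes back to De Giorgi [7] and Maz'ya [17]; see also Šverák and Yan [20]. Their equations are nonlinear or have discontinuous coefficients. The closest earlier example is that of Maz'ya and Nazarov [18], for a fourth order operator with constant coefficients near the vertex of a cone. There the cone is a given boundary, whereas here it is a free boundary. For the wave equation we use the classical loss of regularity by focusing (see Littman [16]), and the focusing wave is emitted by the free boundary.

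Our targets are specially constructed, and we make no claim about generic ones. We do not determine the least dimension in Theorems 4.1 and 5.1, nor whether the final state of the wave equation is always bounded when $n=7$.

## 2. SETTING OF THE MODEL PROBLEMS.

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $y_d\in L^2(\Omega)$. We study (1.1) for two state equations.

The first is parabolic. Let $P$ be a differential operator with constant coefficients whose symbol $P(\xi)$ is homogeneous of degree $2m$ and positive for $\xi\ne0$. We call such an operator *elliptic of order $2m$*. For $c\in\mathbb R$, consider

$$
\partial_ty+Py+cy=u\ \text{ in }Q,\qquad y(t)\in H^m_0(\Omega),\qquad y(0)=0. \tag{2.1}
$$

In this case we put $V=H_0^m(\Omega)$, we let $A$ be the Dirichlet realization of $P+c$, and we set $K(t,\lambda)=e^{-t\lambda}$.

The second is the wave equation

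$$
\partial_t^2y-\Delta y=u\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\Gamma\times(0,T),\qquad y(0)=\partial_ty(0)=0. \tag{2.2}
$$

Problem (1.1) is then the model problem of [2] without control constraints, with $\partial_t$ replaced by $\partial_t^2$. Here we put $V=H^1(\Omega)$, we let $A$ be the Neumann realization of $-\Delta$, and we set $K(t,\lambda)=\sin(t\sqrt\lambda)/\sqrt\lambda$.

In both cases $A$ is self-adjoint and bounded below, with compact resolvent and form domain $V$. By elliptic regularity, $\bigcap_jD(A^j)\subset C^\infty(\bar\Omega)$. The state is

$$y_u(t)=\int_0^tK(t-\tau,A)u(\tau)\,d\tau .\tag{2.3}$$

## 3. FIRST ORDER OPTIMALITY CONDITIONS.

We eliminate the control in the standard way, by means of the controllability Gramian. Put

$$g(\lambda)=\int_0^TK(t,\lambda)^2dt,\qquad M=Ng(A)^{-1}+I .$$

On the spectrum of $A$, the function $g$ lies between two positive multiples of $(1+|\lambda|)^{-1}$. Hence $M:V\to V'$ is bounded, symmetric and coercive. For $\mu\in V'$, we write $\mu\ge0$ if $\mu$ is nonnegative on the nonnegative elements of $V$.

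**Theorem 3.1:** *Problem (1.1) has a unique solution $\bar u$. Its final state is the unique $z\in V$ such that*

$$z\ge0,\qquad Mz-y_d\ge0,\qquad\langle Mz-y_d,z\rangle=0,\tag{3.1}$$

*and*

$$\bar u(t)=K(T-t,A)\,g(A)^{-1}z.\tag{3.2}$$

**Proof:** Expand $u$ and $z=y_u(T)$ in eigenfunctions of $A$, with eigenvalues $\lambda_i$. By (2.3) and the Cauchy–Schwarz inequality, $z_i^2\le g(\lambda_i)\|u_i\|^2_{L^2(0,T)}$. Equality holds exactly when $u_i(t)=K(T-t,\lambda_i)z_i/g(\lambda_i)$. So the set of final states is $V$, and (3.2) is the control of least norm that reaches $z$. Problem (1.1) therefore amounts to minimizing $\frac12\langle Mz,z\rangle-(y_d,z)$ over the positive cone of $V$. The unique minimizer is characterized by (3.1). □

For equation (2.1) we have $1/g(\lambda)=2\lambda+h(\lambda)$, where $h(\lambda)=2\lambda/(e^{2T\lambda}-1)$. Thus

$$M=2N(P+c)+I+Nh(A),\qquad h(A)L^2(\Omega)\subset C^\infty(\bar\Omega).\tag{3.3}$$

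We shall also need the inequality of Lewy and Stampacchia [14]. We include a proof that covers both boundary conditions.

**Lemma 3.1:** *Let $V$ be $H^1(\Omega)$ or $H_0^1(\Omega)$. Let $a$ be a positive definite matrix, $a_0\in\mathbb R$, $F\in L^2(\Omega)$ and $0\le z\in V$. Define $\mu\in V'$ by*

$$\langle\mu,\varphi\rangle=\int_\Omega(a\nabla z\cdot\nabla\varphi+a_0z\varphi-F\varphi)\,dx .$$

*If $\mu\ge0$ and $\langle\mu,z\rangle=0$, then $\mu\in L^2(\Omega)$ and $0\le\mu\le F^-$.*

**Proof:** Let $0\le\varphi\in V$ and $\varphi_\varepsilon=(\varphi-z/\varepsilon)_+$. Since $0\le\varphi-\varphi_\varepsilon\le z/\varepsilon$, we have

$$\langle\mu,\varphi\rangle=\langle\mu,\varphi_\varepsilon\rangle\le\int_{\{z<\varepsilon\varphi\}}a\nabla z\cdot\nabla\varphi+\varepsilon|a_0|\int_\Omega\varphi^2+\int_\Omega F^-\varphi .$$

The first integral tends to zero with $\varepsilon$, because $\nabla z=0$ a.e. on $\{z=0\}$. □

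**Remark 3.1:** Consider (2.1) with $m=1$ and $y_d$ bounded. By (3.3) and the lemma, $Mz-y_d$ is bounded. Hence $z\in W^{2,r}(\Omega)$ for all finite $r$, and (1.2) holds in every dimension.

## 4. UNBOUNDED SOLUTIONS OF THE OBSTACLE PROBLEM.

We say that $w\in H^m_{\rm loc}(\mathbb R^n)$ *solves the obstacle problem for $P$* if $w\ge0$ and $\langle Pw,\varphi\rangle\ge0$ for every compactly supported $\varphi\in H^m$ with $w+\varphi\ge0$. This means that $w$ minimizes the energy among its nonnegative compactly supported perturbations.

We write $x=(x',x'')\in\mathbb R^p\times\mathbb R^q$, $n=p+q$, $\alpha=|x'|^2$ and $\beta=|x''|^2$.

**Theorem 4.1:** *Let $m\ge2$ and $k\ge1$ be integers, and assume that*

$$p=2m+4+k,\quad q=2m+k,\qquad\text{or}\qquad(m,k,p,q)=(2,1,9,4).\tag{4.1}$$

*Then there is an elliptic operator $P$ of order $2m$ whose obstacle problem has a nonzero solution $w=\Phi(\alpha,\beta)$, homogeneous of degree $-k$. It has the following properties.*

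*(i) $\Phi$ is smooth on $\{\alpha,\beta\ge0,\ \alpha\ne\beta\}$ and vanishes on the diagonal $\{\alpha=\beta>0\}$. Near each point of the diagonal,*

$$\Phi=\Phi_0+(\alpha-\beta)_+^{2m-1}\Phi_1,\qquad\Phi\ge c_*(\alpha-\beta)_+^{2m-1},$$

*where $\Phi_0$ and $\Phi_1$ are smooth and $c_*>0$.*

*(ii) $Pw$ is a nonzero positive measure carried by the cone $\{\alpha=\beta\}$.*

*Unbounded solutions exist, for a suitable $P$, in every dimension $n\ge4m+6$, and in every dimension $n\ge13$ if $m=2$.*

We shall use the following consequence of the Leibniz rule. If $d$ and $\varphi$ are smooth and $\nabla d\neq0$ on $\{d=0\}$, then

$$P(d_+^{2m-1}\varphi)=(-1)^m(2m-1)!\,P(\nabla d)\,\varphi\,\delta(d)+1_{\{d>0\}}P(d^{2m-1}\varphi).\tag{4.2}$$

Here $P(\nabla d)$ is the symbol evaluated at $\nabla d$.

In the first case of (4.1), $w$ will be $(\alpha-\beta)^2$ times a nonnegative solution of the ultrahyperbolic equation $\Delta'H=\Delta''H$. We begin with a calculus for such functions. Put $\kappa=k/2$, $\rho=\log(\beta/\alpha)$ and $\partial=d/d\rho$. For $0\le j\le m$, let $e_j$ be the convolution on $\mathbb R$ of all the functions

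$$e^{i\rho}1_{\{\rho<0\}}\quad(0\le i\le m+1-j),\qquad e^{-(\kappa+i)\rho}1_{\{\rho>0\}}\quad(j\le i\le m-1),\tag{4.3}$$

where $i$ is an integer index. The convolution exists, because each factor becomes integrable after multiplication by $e^{\kappa\rho/2}$. Clearly $e_j\ge0$.

The functions (4.3) are fundamental solutions of $i-\partial$ and of $\partial+\kappa+i$, respectively. By partial fractions, $e_j$ is a linear combination of them. Removing two factors from the convolution gives, for $j<m$,

$$
e_{j+1}=(\partial+\kappa+j)(m+1-j-\partial)e_j,\qquad e^\rho e_{j+1}=-\partial(\partial+\kappa+m-1)e_j.\tag{4.4}
$$

Moreover,

$$\partial(\partial-1)e_m=\delta.\tag{4.5}$$

For a polynomial $L(\zeta)$, define

$$[L]_j=\alpha^{-\kappa-j}\,\big(L(\partial)e_j\big)(\rho).$$

This is a distribution on $\{\alpha\beta\ne0\}$. For $\beta<\alpha$ it is a combination of the functions $\alpha^{-\kappa-j-i}\beta^i$ with $i\geq 0$. For $\alpha<\beta$ it is a combination of the functions $\alpha^{i-j}\beta^{-\kappa-i}$ with $i\ge j$. So it extends to a distribution on $\mathbb R^n\setminus\{0\}$ that is smooth off the cone and homogeneous of degree $-k-2j$.

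**Lemma 4.1:** *Let $p=2m+4+k$, $q=2m+k$ and $0\le j<m$. Then, in $\mathbb R^n\setminus\{0\}$,*

$$-\Delta'[L]_j=4[L]_{j+1},\qquad-\Delta''[L]_j=4[L(\zeta+1)]_{j+1},\tag{4.6}$$

$$(\alpha-\beta)[L]_{j+1}=\big[(\zeta+\kappa+j)(m+1-j-\zeta)L(\zeta)+\zeta(\zeta+\kappa+m-1)L(\zeta-1)\big]_j.\tag{4.7}$$

**Proof:** It suffices to work where $\alpha\beta\neq0$. On functions of $(\alpha,\beta)$,

$$\Delta'=\frac4\alpha\,\alpha\partial_\alpha\Big(\alpha\partial_\alpha+\frac p2-1\Big),\qquad\Delta''=\frac4\beta\,\beta\partial_\beta\Big(\beta\partial_\beta+\frac q2-1\Big).$$

Since $p/2=m+2+\kappa$ and $q/2=m+\kappa$, we get for any distribution $Y(\rho)$

$$
\begin{aligned}
-\Delta'(\alpha^{-\kappa-j}Y)&=4\alpha^{-\kappa-j-1}(\partial+\kappa+j)(m+1-j-\partial)Y,\\
-\Delta''(\alpha^{-\kappa-j}Y)&=-4\alpha^{-\kappa-j-1}e^{-\rho}\,\partial(\partial+\kappa+m-1)Y .
\end{aligned}
$$

Now (4.6) follows from (4.4) and the rule $L(\partial)e^\rho=e^\rho L(\partial+1)$. The same two facts and $\beta=\alpha e^\rho$ give (4.7). □

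**Proof of Theorem 4.1:**

a) *The function $w$.* In the first case of (4.1), put

$$w=(\alpha-\beta)^2[1]_2\ge0 .$$

It is homogeneous of degree $-k$. The function $e_2$ is a fundamental solution of an operator of order $2m-2$. So it is smooth on each closed half-line, and its first discontinuous derivative has order $2m-3$. If $m=2$, then $e_2=(1-e^\rho)_+$. If $m\ge3$, then $e_2$ is continuous and positive. This proves (i).

By (4.7) with $j=1$, we have $(\alpha-\beta)[1]_2=[(2m-2)\zeta+m(\kappa+1)]_1$. By (4.7) with $j=0$, we then have $w=[L]_0$, where

$$L(\zeta)=(2m-2)(2m-1)\zeta^2+2(2m-1)(m\kappa+1)\zeta+m(m+1)\kappa(\kappa+1).$$

Let $\mathsf D$ be the difference operator, $\mathsf DL(\zeta)=L(\zeta+1)-L(\zeta)$, and let $L_0=\zeta(\zeta-1)$. Then $\mathsf DL_0=2\zeta$, $\mathsf D^2L_0=2$ and $\mathsf D^3L_0=0$. Hence

$$L=c_m(1+g_1\mathsf D+g_2\mathsf D^2)L_0,\tag{4.8}$$

with

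$$c_m=(2m-2)(2m-1)>0,\qquad g_1=\frac{m(\kappa+1)}{2(m-1)},\qquad g_2=\frac{m(m+1)\kappa(\kappa+1)}{4(m-1)(2m-1)} .$$

b) *The operator $P$.* Put $\varepsilon_2=0$ and $\varepsilon_m=1$ for $m\ge3$. Define

$$\mathsf p(X)=1-g_1X+(g_1^2-g_2)X^2+\varepsilon_mX^m,\qquad P(\xi)=|\xi'|^{2m}\,\mathsf p\Big(\frac{|\xi''|^2}{|\xi'|^2}-1\Big).$$

We have

$$\frac{4g_2}{3g_1^2}=\frac{\kappa}{\kappa+1}\cdot\frac{4(m^2-1)}{3m(2m-1)}<1 .$$

So the sum of the first three terms of $\mathsf p$ exceeds $(1-g_1X/2)^2$ for $X\ne0$. In particular this sum is positive everywhere, and larger than 1 on $[-1,0)$. Thus $\mathsf p>0$ on $[-1,\infty)$, and $\mathsf p$ has degree $m$ and a positive leading coefficient. Therefore $P(\xi)$ is a polynomial, positive for $\xi\ne0$.

By construction, $\mathsf p(X)(1+g_1X+g_2X^2)=1+O(X^3)$. From (4.6), (4.8) and (4.5) we obtain

$$Pw=4^m[\mathsf p(\mathsf D)L]_m=4^mc_m[L_0]_m=4^mc_m\,\alpha^{-\kappa-m}\delta(\rho).$$

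This is (ii) away from the origin.

c) *The second case of (4.1).* Take $w$ and $P$ from (1.4). The operator is elliptic because $12^2<4\cdot8\cdot5$, and (i) is clear. With $r=|x'|$, we have $\Delta'r^j=j(j+7)r^{j-2}$ and $\Delta''\beta^j=4j(j+1)\beta^{j-1}$. In $\{\alpha>\beta\}$,

$$w=r^{-1}-3r^{-3}\beta+3r^{-5}\beta^2-r^{-7}\beta^3,$$

and so

$$
\begin{aligned}
\Delta'^2w&=72r^{-5}-360r^{-7}\beta,\\
\Delta'\Delta''w&=288r^{-5}-720r^{-7}\beta,\\
\Delta''^2w&=576r^{-5}-1152r^{-7}\beta .
\end{aligned}
$$

Hence $Pw=0$ there, and (4.2) gives (ii) away from the origin.

d) *The origin.* In both cases $w\in C^m(\mathbb R^n\setminus\{0\})$ and $|D^jw|\le C|x|^{-k-j}$ for $j\le m$. Let $\eta\in C_c^\infty(\mathbb R^n)$ equal 1 near 0, and put $w_\varepsilon=(1-\eta(x/\varepsilon))w$. Since $2(k+m)<n$, the functions $w_\varepsilon$ converge in $H^m_{\rm loc}$. So $w\in H^m_{\rm loc}$.

The measure found above is homogeneous of degree $-k-2m>-n$, hence finite near 0. Its difference from $Pw$ is supported at the origin and is homogeneous of the same degree, so it vanishes. This proves (ii).

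By mollification, $Pw$ is nonnegative on nonnegative compactly supported functions of $H^m$. For $\chi\in C_c^\infty$, the function $\chi w_\varepsilon$ is of class $C^m$ and vanishes on the cone. Therefore

$$\langle Pw,\chi w\rangle=\lim_{\varepsilon\to0}\langle Pw,\chi w_\varepsilon\rangle=0.$$

If $\varphi\in H^m$ has compact support and $w+\varphi\ge0$, choose $\chi\ge0$ equal to 1 on that support. Then $\langle Pw,\varphi\rangle=\langle Pw,\chi w+\varphi\rangle\ge0$, so $w$ solves the obstacle problem.

Finally, take $k=1$. To reach any larger dimension, add variables $x'''$ on which $w$ does not depend, and replace $P$ by $P+(-\Delta''')^m$. □

## 5. THE CASE OF PARABOLIC EQUATIONS.

A simple cutoff of $w$ would give a discontinuous target. Instead we close up the free boundary and correct the solution along it.

**Theorem 5.1:** *Let $m,k,n,P,w$ be as in Theorem 4.1, with (4.1). Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain containing 0, let $T,N>0$, and take $c=-1/(2N)$ in (2.1). Then there is $y_d\in C^\infty(\bar\Omega)$ for which the optimal final state of (1.1) equals $w$ near the origin. In particular, it is unbounded.*

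**Proof:** Choose $\varepsilon>0$ with $\{|x|^2\le2\varepsilon\}\subset\Omega$. Let $\psi$ be smooth and convex, zero on $[0,\varepsilon]$ and positive on $(\varepsilon,\infty)$, with $\psi(2\varepsilon)>2\varepsilon$. Put

$$d=\alpha-\beta-\psi(|x|^2),\qquad S=\{d=0\}.$$

The set $\{d\ge0\}$ is a compact subset of $\Omega$. We have $\nabla d\neq0$ on $S\setminus\{0\}$. This is clear for $|x|^2\le\varepsilon$, and at the other points of $S$ we have $x\cdot\nabla d=2(\psi-|x|^2\psi')<0$.

Let $0\le\chi\in C_c^\infty(\Omega)$ equal 1 near $\{d\ge0\}$, and put

$$z_1=\chi\,\Phi\big(\alpha,\beta+\psi(|x|^2)\big).$$

This function is nonnegative, vanishes on $S\setminus\{0\}$, and equals $w$ near 0. By Theorem 4.1 (ii), formula (4.2) and homogeneity, $(-1)^m\Phi_1>0$ on the diagonal. Applying (4.2) again, we find

$$Pz_1=\mu+f_1 .$$

Here $\mu$ is a positive measure carried by $S$. The function $f_1$ vanishes near 0 and is smooth up to $S$ from each side. Let $f_1^+$ and $f_1^-$ be smooth extensions of it from $\{d>0\}$ and $\{d<0\}$, both vanishing near 0.

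We look for a smooth function $v=O(|d|^{2m})$ such that

$$Pv+f_1^+-f_1^-\quad\text{vanishes to infinite order on }S.\tag{5.1}$$

Since $P$ is elliptic, $S\setminus\{0\}$ is noncharacteristic. So (5.1) determines recursively the normal derivatives of $v$ on $S$ of orders $2m,2m+1,\dots$. They are smooth and vanish near the origin. Borel's lemma gives such a function $v$, vanishing near the origin.

We multiply $v$ by a cutoff with values in $[0,1]$ that equals 1 near $S$. This preserves (5.1) and the bound $|v|\le C|d|^{2m}$. If the cutoff is supported close enough to $S$, the lower bound in Theorem 4.1 (i) gives $|v|\le z_1$ in $\{d>0\}$. Hence

$$z=z_1+v\,1_{\{d>0\}}$$

is a nonnegative element of $H_0^m(\Omega)$, equal to $w$ near 0. By (5.1),

$$Pz=\mu+f,\qquad f\in C_c^\infty(\Omega).$$

As in step d) of the preceding proof, $\mu\ge0$ in $V'$ and $\langle\mu,z\rangle=0$.

With our choice of $c$, (3.3) reads $M=2NP+Nh(A)$. Put

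$$y_d=2Nf+Nh(A)z\in C^\infty(\bar\Omega).$$

Then $Mz-y_d=2N\mu$, so $z$ satisfies (3.1). □

**Remark 5.1:** Without the state constraint, the optimal final state solves $Mz=y_d$ and belongs to $C^\infty(\bar\Omega)$, by (3.3). The singularity is therefore due to the constraint.

## 6. THE CASE OF THE WAVE EQUATION: REGULARITY.

From now on the state equation is (2.2). Put $B=A^{1/2}$ and $\mathcal H^s=D((I+A)^{s/2})$ for $s\ge0$. We use the following standard facts:

* $\mathcal H^s\subset H^s(\Omega)$, with equality for $s<3/2$;
* $\mathcal H^s$ contains the functions of $H^s(\Omega)$ with compact support.

With $\vartheta(\omega)=\sin(2T\omega)/(2T\omega)$, we have

$$g(\omega^2)=\frac{T}{2\omega^2}\,(1-\vartheta),\qquad\frac{T}{2g(\omega^2)}=\omega^2+\omega^2\vartheta+\frac{\omega^2\vartheta^2}{1-\vartheta}.$$

The last term is bounded on $(0,\infty)$. Hence

$$\mathcal L:=\frac T{2N}M=A+E,\qquad E=AW+C_0,\qquad W=\frac{\sin(2TB)}{2TB},\tag{6.1}$$

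where $C_0$ is a bounded function of $A$. In particular, $E$ maps $\mathcal H^{s+1}$ continuously into $\mathcal H^s$. With $f=Ty_d/(2N)$, conditions (3.1) become

$$z\ge0,\qquad\mu:=\mathcal Lz-f\ge0,\qquad\langle\mu,z\rangle=0.\tag{6.2}$$

**Theorem 6.1:** *Let $y_d\in H^1(\Omega)\cap L^\infty(\Omega)$. In every dimension, $\mu\in L^2(\Omega)$, $z\in\mathcal H^2$ and $\bar u\in C([0,T];H^1(\Omega))$. If $n\le6$, the optimal final state $z$ is Hölder continuous on $\bar\Omega$.*

**Proof:** We have $Az=\mu+F$ with $F=f-Ez\in L^2(\Omega)$. Lemma 3.1 gives

$$0\le\mu\le F^- .\tag{6.3}$$

So $z\in\mathcal H^2$ and $F\in H^1(\Omega)$, and the assertion on $\bar u$ follows from (3.2). If $n\le6$, then $F$ and $\mu$ belong to $L^3(\Omega)$, and so $z\in W^{2,3}(\Omega)$. This settles the case $n\le5$.

Let $n=6$. We gain a fraction of a derivative on $\mu$ by an $L^1$ estimate in the spirit of Brezis and Kinderlehrer [3]. Let $\Omega_\varepsilon$ be the set of points of $\Omega$ at distance more than $\varepsilon$ from $\Gamma$. For a vector $h$ with $|h|<\varepsilon$, write $\delta_h\varphi=\varphi(\cdot+h)-\varphi$ and $v=\delta_hz$. Then

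$$-\Delta v=\delta_h\mu+\delta_hF\quad\text{in }\Omega_\varepsilon.$$

Since $\mu z=0$ a.e., we have $v\,\delta_h\mu\le0$. On $\{v=0\}$ we have $\Delta v=0$ a.e., and so $|\delta_h\mu|=|\delta_hF|$ there. Kato's inequality now gives

$$\Delta|v|\ge\operatorname{sign}(v)\,\Delta v\ge|\delta_h\mu|-|\delta_hF|\quad\text{in }\mathcal D'(\Omega_\varepsilon).$$

Test this with a nonnegative cutoff that equals 1 on $\Omega_{2\varepsilon}$ and has Laplacian $O(\varepsilon^{-2})$. Since $z,F\in H^1(\Omega)$, we obtain

$$\|\delta_h\mu\|_{L^1(\Omega_{2\varepsilon})}\le C|h|\varepsilon^{-2}.$$

Extend $\mu$ by zero. Outside $\Omega_{2\varepsilon}$, the function $\delta_h\mu$ is supported in a set of measure $O(\varepsilon)$, so its $L^1$ norm there is $O(\varepsilon^{2/3})$. Taking $\varepsilon=|h|^{3/8}$, we get $\|\delta_h\mu\|_{L^1(\mathbb R^n)}\le C|h|^{1/4}$ for small $h$. Hence

$$\|\delta_h\mu\|_{L^2}\le\|\delta_h\mu\|_{L^1}^{1/4}\,\|\delta_h\mu\|_{L^3}^{3/4}\le C|h|^{1/16}.$$

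Thus $\mu\in H^s(\Omega)$ for $0<s<1/16$. It follows that $z\in\mathcal H^{2+s}$ and $Ez\in H^{1+s}(\Omega)\subset L^r(\Omega)$ for some $r>3$. By (6.3), $Az\in L^r(\Omega)$. So $z\in W^{2,r}(\Omega)$ with $r>n/2$. □

## 7. THE CASE OF THE WAVE EQUATION: SINGULAR OPTIMAL STATES.

We show that the bound $n\le6$ cannot be improved.

**Theorem 7.1:** *Let $\Omega$ be the unit ball of $\mathbb R^n$ with $n\in\{7,8\}$, let $0<T<1/2$ and let $N>0$. There is $y_d\in C^\infty(\bar\Omega)$, constant near $\Gamma$, for which the optimal final state has the following form near the origin:*

$$z(x)=a\,\frac{x_1}{|x|}+\tilde z(x)\quad(n=7),\qquad z(x)=\frac a{|x|^{1/2}}+\tilde z(x)\quad(n=8).$$

*Here $a>0$ and $\tilde z$ is continuous.*

Such a target belongs to every $\mathcal H^s$, so the unconstrained optimum is smooth. In the constrained problem the free boundary will be the sphere of radius $2T$. The second derivatives of $z$ jump across this sphere, and $W$ focuses the jump at its centre.

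In the next three lemmas $\Omega$ is the unit ball, $T$ is arbitrary, $r=|x|$ and $D=\{r<R\}$ with $0<R<1$. Functions on $D$ are extended by zero. If $s-1/2$ is not an integer, this extension is continuous into $H^s(\Omega)$ on the functions of $H^s(D)$ whose normal derivatives of order less than $s-1/2$ vanish on $\partial D$ ([15], ch. 1, §11).

For $\pi=1$ or $\pi=x_1$, let $X_\pi$ be the class of functions of the form $v(r)\pi(x)$. The orthogonal projection on $X_\pi$ is a weighted average of rotations. It therefore commutes with $A$ and preserves Sobolev and $C^\infty$ regularity. Away from the origin, functions of $X_1+X_{x_1}$ satisfy the one-dimensional Sobolev embeddings.

Fix $b\in\{0,1\}$ and put

$$z^0=(R^2-r^2)_+^2\,(1+bx_1)\in\mathcal H^{9/4}.$$

**Lemma 7.1:** *There is $z\in X_1+bX_{x_1}$ such that*

$$\operatorname{supp}z\subset\bar D,\qquad z-z^0\in\mathcal H^{13/4},\qquad(\mathcal Lz)|_D\in C^\infty(\bar D).\tag{7.1}$$

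**Proof:** By linearity it suffices to treat $z^\pi=(R^2-r^2)^2_+\pi$ in place of $z^0$. All functions below belong to $X_\pi$.

For $\varphi\in L^2(D)$, coercivity gives a unique $z_\varphi\in H_0^1(D)$ with $\mathcal Lz_\varphi=\varphi$ in $D$, that is,

$$-\Delta z_\varphi=\varphi-Ez_\varphi\quad\text{in }D.\tag{7.2}$$

Thus $z_\varphi\in H^2(D)$. Its normal derivative on $\partial D$ is $\ell_1(\varphi)\pi$, where $\ell_1$ is a continuous linear form.

Suppose that $\varphi\in H^{5/4}(D)$ and $\ell_1(\varphi)=0$. Then $z_\varphi\in\mathcal H^2$, so $Ez_\varphi\in H^1(\Omega)$, and (7.2) gives $z_\varphi\in H^3(D)$. Hence $z_\varphi\in\mathcal H^{9/4}$, so $Ez_\varphi\in H^{5/4}(\Omega)$, and (7.2) gives $z_\varphi\in H^{13/4}(D)$. Each of these steps is continuous in $\varphi$.

There is a unique number $\ell_2(\varphi)$ for which the second normal derivative of $z_\varphi-\ell_2(\varphi)z^\pi$ vanishes on $\partial D$. This difference then belongs to $\mathcal H^{13/4}$. The form $\ell_2$ is continuous on $H^{5/4}(D)\cap\ker\ell_1$.

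The function $\varphi^0=(\mathcal Lz^\pi)|_D$ belongs to $H^{5/4}(D)$, and $z_{\varphi^0}=z^\pi$. So $\ell_1(\varphi^0)=0$ and $\ell_2(\varphi^0)=1$. Smooth functions are dense in $H^{5/4}(D)$, hence those in $\ker\ell_1$ are dense in that kernel. There is therefore $\varphi\in C^\infty(\bar D)$ with $\ell_1(\varphi)=0$ and $\ell_2(\varphi)\neq0$. Take $z=z_\varphi/\ell_2(\varphi)$. □

**Lemma 7.2:** *Let $z$ be as in Lemma 7.1, and assume that it is bounded below near the origin. After addition of a suitable radial function of $C_c^\infty(D)$, it is at least 1 near the origin, and it is the optimal final state for some $y_d\in C^\infty(\bar\Omega)$ that is constant near $\Gamma$.*

**Proof:** Away from the origin $z-z^0$ is of class $C^2$, and it vanishes outside $D$. So $z>0$ in $D$ near $\partial D$, and $\Delta z$ has the positive interior limit $8R^2(1+bx_1)$ on $\partial D$. After adding a large radial function of $C_c^\infty(D)$, we have $z\ge0$ in $\Omega$ and $z\ge1$ near 0. Property (7.1) is preserved, because the added function belongs to every $\mathcal H^s$.

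Let $f_0\in C_c^\infty(\Omega)$ be an extension of $(\mathcal Lz)|_D$. We have $\mathcal Lz=-\Delta z+Ez\in L^2(\Omega)$, and $Ez\in H^{5/4}(\Omega)$ is continuous on $\bar\Omega\setminus\{0\}$. Outside $D$, the function $\mathcal Lz-f_0$ equals $Ez-f_0$. This is continuous on $\bar\Omega\setminus D$ and equals $8R^2(1+bx_1)>0$ on $\partial D$.

Let $\chi$ be smooth, zero on $\bar D$, positive elsewhere and equal to 1 near $\Gamma$. Put $f=f_0-\Lambda\chi$ with a large constant $\Lambda$. Then $\mathcal Lz-f$ is zero in $D$ and positive outside $D$, where $z=0$. So (6.2) holds. □

For $\gamma>-1$, define the average of plane waves

$$U_\gamma(x,t)=\int_{S^{n-1}}\Psi_\gamma(t+x\cdot\theta)\,d\theta,\qquad\Psi_\gamma(\tau)=\operatorname{sign}(\tau)\,(|\tau|-R)_+^\gamma .$$

Here $d\theta$ is the uniform probability measure, and $\tau_+^\gamma=0$ for $\tau\le0$. The function $U_\gamma$ solves the wave equation in $\mathbb R^{n+1}$ in the sense of distributions. It is odd in $t$ and vanishes for $|x|+|t|<R$. Moreover,

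$$U_\gamma(x,R)=\int_{S^{n-1}}(x\cdot\theta)_+^\gamma\,d\theta=a_\gamma|x|^\gamma\qquad(0<|x|<R),\tag{7.3}$$

with $a_\gamma>0$.

**Lemma 7.3:** *Let $5\le n\le8$ and $\gamma=(7-n)/2$. There are $c_0,c_1>0$ such that the function*

$$\mathcal U=c_0U_\gamma+b\,c_1\,\partial_{x_1}U_{\gamma+1}$$

*has the following property. If $z$ satisfies (7.1), then in the cone $|x|+|t|<1$ the function $B^{-1}\sin(tB)z+\mathcal U$ coincides with an element of*

$$C(\mathbb R;H^{17/4}_{\rm loc}(\mathbb R^n))\cap C^1(\mathbb R;H^{13/4}_{\rm loc}(\mathbb R^n)).$$

**Proof:** With a constant $C_n>0$, we have

$$U_\gamma(x,t)=C_nr^{2-n}\int_{\mathbb R}\Psi_\gamma(\tau)\big(r^2-(\tau-t)^2\big)_+^{(n-3)/2}d\tau .$$

So $\partial_tU_\gamma(x,0)$ vanishes for $r<R$. For $r>R$ it equals

$$2(n-3)C_nr^{2-n}\int_R^r(\tau-R)^\gamma\,\tau\,(r^2-\tau^2)^{(n-5)/2}d\tau .$$

The substitution $\tau=R+(r-R)\sigma$ shows that this is $(r-R)^{\gamma+(n-3)/2}=(r-R)^2$ times a function that is smooth and positive on $[R,\infty)$. For $U_{\gamma+1}$ the same computation gives the exponent 3. Hence the initial velocity of $\partial_{x_1}U_{\gamma+1}$ is $x_1(r-R)_+^2$ times a smooth function of $r$ that is positive at $R$.

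We can therefore choose $c_0,c_1>0$ so that $z^0+\partial_t\mathcal U(\cdot,0)$ is of class $C^2$ across $\partial D$. This function is smooth on each side, so it belongs to $H^{13/4}_{\rm loc}(\mathbb R^n)$. By (7.1), so does $z+\partial_t\mathcal U(\cdot,0)$.

The wave in $\mathbb R^n$ with this initial velocity and zero initial position has the stated regularity. By finite speed of propagation, it coincides with $B^{-1}\sin(tB)z+\mathcal U$ in the cone. □

**Proof of Theorem 7.1:** Take $R=2T$, with $b=1$ if $n=7$ and $b=0$ if $n=8$. Let $z$ be given by Lemma 7.1. By (6.1),

$$-\Delta(z+Wz)=\mathcal Lz-C_0z .$$

In $D$ the first term on the right is smooth, and $C_0z\in\mathcal H^{9/4}$. Hence $z+Wz\in H^{17/4}_{\rm loc}(D)$.

Since $Wz=R^{-1}B^{-1}\sin(RB)z$, Lemma 7.3 shows that $Wz+R^{-1}\mathcal U(\cdot,R)$ is of class $H^{17/4}$ near the origin. So is, therefore,

$$z-R^{-1}\,\mathcal U(\cdot,R).$$

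As $17/4>n/2$, this difference is continuous near the origin. By (7.3),

$$\mathcal U(x,R)=c_0a_0+c_1a_1\frac{x_1}{|x|}\quad(n=7),\qquad\mathcal U(x,R)=c_0a_{-1/2}\,|x|^{-1/2}\quad(n=8).$$

Thus $z$ has the announced form. In particular it is bounded below near the origin, and Lemma 7.2 completes the proof. □

**Remark 7.1:** The control $v\equiv1$ has the final state $T^2/2>0$. So the qualification hypothesis of [2] holds in these examples, and the method of regular perturbations applies to them. For $n=8$, no space of bounded functions contains the optimal final state.

**Remark 7.2:** For $n>8$, take the product of the unit ball of $\mathbb R^8$ with a cube, and a target independent of the new variables. Averaging over these variables preserves the constraint and does not increase the cost. So the optimal final state is unbounded on this Lipschitz domain too.

If the constraint is imposed at all times, continuity can already fail in dimension five.

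**Proposition 7.1:** *Let $\Omega$ be the unit ball of $\mathbb R^5$, let $0<T<1$ and let $N>0$. There are $y_d\in C^\infty(\bar\Omega)$ and $\Lambda>0$ such that, if the constraint in (1.1) is replaced by*

$$y_u(x,t)\ge-\Lambda(T-t)\quad\text{a.e. in }Q,\tag{7.4}$$

*then the optimal state is discontinuous at an interior point of $Q$.*

**Proof:** Take $0<R<T$ and $b=0$. The function $z$ of Lemma 7.1 is continuous, because $13/4>5/2$. So Lemma 7.2 applies. Let $\bar u$ and $\bar y$ be the corresponding optimal control and state of (1.1).

By (2.3) and (3.2), $\bar y(t)$ is obtained by applying to $z$ the following function of $B$:

$$\frac{\int_0^t\sin((t-\tau)\omega)\sin((T-\tau)\omega)\,d\tau}{\int_0^T\sin^2(\tau\omega)\,d\tau}=\frac tT\cos((T-t)\omega)+O\Big(\frac1{1+\omega}\Big).$$

The remainder is uniform in $t$. Since $z\in\mathcal H^{9/4}$, it contributes an element of $C([0,T];\mathcal H^{13/4})$. By Lemma 7.3 with $\gamma=1$, the function

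$$\bar y(x,t)+\frac{c_0t}{T}\int_{S^{n-1}}1_{\{|T-t+x\cdot\theta|>R\}}\,d\theta$$

is continuous for $|x|<1-T$ and $0\le t\le T$. The integral equals 0 if $T-t<R-|x|$, and 1 if $T-t>R+|x|$. So $\bar y$ is discontinuous at $(0,T-R)$.

The same formula shows that $\bar y$ is bounded near the axis $x=0$ and positive near $(0,T)$. Away from the axis $\partial_t\bar y$ is bounded, because it is radial and belongs to $C([0,T];H^1(\Omega))$ by Theorem 6.1 and (2.3). As $\bar y(T)\ge0$, inequality (7.4) holds for $\bar y$ when $\Lambda$ is large.

Conversely, (7.4) implies $y_u(T)\ge0$. Hence $\bar u$ is also the unique optimal control under (7.4). □
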